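# How Many Linear Measurements Identify an Orthogonal Matrix?

Claude

*Autonomous unpublished manuscript*

***Abstract*— An n×n orthogonal matrix has n(n−1)/2 degrees of freedom. We show that the least number of linear measurements that identify every such matrix lies between (n−1)² and (n−1)²+2. The lower bound is topological, and it persists when the task is only to track a slowly varying matrix from a known starting point. The upper bound is explicit and uniformly stable. The other Stiefel manifolds admit no linear compression at all. Finally, every compressive operator has restricted isometry constant at least 1/3 on the rotation group, and this value is attained.**

## I. Introduction

Signals on a manifold can often be recovered from far fewer linear measurements than the ambient dimension. Shah and Chandrasekaran [12] proved that an iterative projection algorithm does so whenever the restricted isometry constant is below 1/3, and they proposed orthogonal matrices and partial isometries as applications. The orthogonal group O(n) has about half the dimension of its ambient space, so an order-of-magnitude estimate cannot tell us whether it is compressible. We ask how many measurements it really needs.

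We prove that (a) the answer for O(n) is (n−1)² up to an additive 2, (b) matrices with k < n orthonormal columns need all nk measurements, and (c) for n ≥ 3 the hypothesis δ < 1/3 of [12] holds on these manifolds only if the operator is injective on the whole matrix space.

Dimension counts show that n(n−1)/2+1 generic measurements identify almost every orthogonal matrix, and that n²−n+1 identify all of them; see [3], [11] for such arguments. A convex program recovers any fixed orthogonal matrix from about 3n²/4 Gaussian measurements with high probability [4]. For the rotation group SO(n), Zhou et al. [15] give a linear representation of dimension n²−n and a nonlinear one of dimension n²−2n+2.

Lower bounds for related problems come from varieties of odd degree [14] or from non-immersion and non-embedding theorems [8], [13]. Since O(n) is parallelizable, it immerses in codimension one [6], and we know of no earlier lower bound above (1/2+o(1))n². Our argument is closer in spirit to the crossing rule [5], [9], which forces a multiple eigenvalue in a linear space of matrices. Here all the nonzero singular values must be made to cross at once.

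Section II fixes notation, Section III states the results, and Section IV applies them. Section V contains the proofs.

## II. Preliminaries

Matrices are real unless stated otherwise, and ‖·‖ is the Frobenius norm. The singular values of an n×n matrix are σ₁ ≥ σ₂ ≥ …, with σⱼ = 0 for j > n. The Stiefel manifold is S(n,k) = {U ∈ ℝ^{n×k} : UᵀU = I}. A *secant* of a set 𝓜 is a difference of two of its points.

*Definition 1:* The *measurement number* μ(𝓜) is the least m for which some linear map A into ℝᵐ is injective on 𝓜. The map A has the *restricted isometry property* on 𝓜 with constant δ < 1 if every secant X satisfies

$$(1-\delta)\|X\|^2\le\|AX\|^2\le(1+\delta)\|X\|^2. \tag{1}$$

*Definition 2:* A square matrix is *paired* if each of its nonzero singular values has even multiplicity.

Equivalently, σ_{2j−1} = σ_{2j} for all j, so the paired matrices form a closed cone. Besides basic facts about Euler classes, we use two known results.

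*Theorem 1:* [7, Sec. 4.3] Let H be symmetric with eigenvalues λ₁ ≥ … ≥ λₙ, and let ν₁ ≥ λ₁ ≥ ν₂ ≥ … ≥ νₙ ≥ λₙ. Then H+uuᵀ has eigenvalues ν₁,…,νₙ for some u ∈ ℝⁿ.

*Theorem 2:* [1] If T : S^{d−1} → GL(2ᵃ,ℂ) is continuous and T(−x) = −T(x), then d ≤ 2a+2.

Indeed, T trivializes the sum of 2ᵃ copies of the complexified tautological line bundle L over ℝP^{d−1}. By [1, Theorem 7.3], L−1 has order 2^{⌊(d−1)/2⌋} in complex K-theory.

## III. Main Results

### A. Orthogonal Matrices

*Theorem 3:* For n ≥ 3,

$$(n-1)^2\le\mu(O(n))\le(n-1)^2+2 .$$

For even n, the lower bound improves to (n−1)²+1.

*Remark* Thus, for large n, no choice of 3n²/4 measurements extends the guarantee of [4] to all orthogonal matrices at once, whatever the decoder. In the other direction, the upper bound improves on the generic count by n−2.

### B. Rotations

*Theorem 4:* For odd n ≥ 3,

$$(n-1)^2\le\mu(SO(n))\le(n-1)^2+1.$$

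For even n ≥ 4, we have n²−5n/2+2 ≤ μ(SO(n)) ≤ (n−1)²+2.

*Remark* For odd n, a linear map therefore attains the dimension of the nonlinear representation in [15]. For even n we do not determine the coefficient of the linear term. The group SO(4) is linearly equivalent to the set of unit-norm rank-one 4×4 matrices, for which the upper bound 11 was found by computer search in [14].

### C. Partial Isometries

*Theorem 5:* For 1 ≤ k < n, we have μ(S(n,k)) = nk.

This includes k = n−1, where the manifold has exactly half the ambient dimension.

### D. Stability

*Theorem 6:* Let n ≥ 3.

(a) The upper bounds in Theorems 3 and 4 are attained by scaled orthoprojectors satisfying (1) with a constant δ₀ < 1 that does not depend on n.

(b) If A satisfies (1) on SO(n) and has a nonzero kernel in ℝ^{n×n}, then δ ≥ 1/3. The value 1/3 is attained on SO(n) with m = n²−n.

*Remark* The lower bound in (b) also holds on the larger set O(n). The best constant available for compressing rotations is exactly the boundary of the range δ < 1/3 treated in [12].

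## IV. Stylized Applications

### A. Tracking

One might hope that following a slow motion takes fewer measurements than identifying an arbitrary point. The lower bounds above survive this relaxation.

*Corollary 1:* Let 𝓜 = O(n) and m < (n−1)², or let 𝓜 = S(n,k) with k < n and m < nk. For every linear A into ℝᵐ there are two continuous paths in 𝓜 that start at the same point, differ at all later times, and always give the same measurements. On O(n), the paths end at distance 2 in operator norm.

The paths can be traversed as slowly as we like. So on O(n), a tracker that knows the initial state still has worst-case error at least 1, under any positive speed limit.

### B. Block-Diagonal Orthogonal Matrices

The following model is proposed in [12] as one whose dimension is a small fraction of the ambient dimension.

*Corollary 2:* Let 𝓜 = O(n₁)⊕…⊕O(n_N), with all nᵢ ≥ 3. Then

$$\sum_i(n_i-1)^2\le\mu(\mathcal M)\le\sum_i(n_i-1)^2+2N.$$

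Measurements that mix the blocks thus save at most two measurements per block.

### C. Rotations of Three-Dimensional Space

The construction for Theorem 4 shows that U ∈ SO(3) is determined by

$$U_{12},\quad U_{23},\quad U_{33},\quad U_{21}+2U_{32},\quad U_{31}-2U_{22}.$$

Five is optimal, since SO(3) does not embed in ℝ⁴ (see [15]).

## V. Proofs

### A. Secants

*Lemma 1:* (a) Let U, U′ ∈ O(n). If det U = det U′, then U−U′ is paired. Otherwise U−U′ has odd rank and σ_{2j} = σ_{2j+1} for all j ≥ 1.

(b) Let X be paired with σ₁(X) ≤ 1. There are continuous paths U₊, U₋ : [0,1] → O(n) with U₊(t)−U₋(t) = 2tX. If det X ≥ 0, they can be chosen in SO(n).

*Proof:* (a) The singular values of U−U′ are the numbers |1−λ|, where λ ranges over the eigenvalues of UᵀU′. Nonreal eigenvalues come in conjugate pairs. The eigenvalue −1 gives the largest possible value 2, and its multiplicity is even exactly when det U = det U′.

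(b) Take a singular value decomposition X = PΣQᵀ. Let J be block diagonal, with a quarter turn on each pair of equal nonzero entries of Σ and the identity elsewhere. Then X = UK, where U = PJᵀQᵀ is orthogonal and K = QJΣQᵀ is skew-symmetric. Put

$$U_\pm(t)=U\big((I+t^2K^2)^{1/2}\pm tK\big).$$

These are orthogonal, start at U, and differ by 2tX. If det X > 0, then det U = 1 because det K ≥ 0. If det X = 0, we arrange det U = 1 by choosing the sign of the last column of P. ■

*Proof of Theorem 5:* Let 0 ≠ X ∈ ker A. The matrix XXᵀ has eigenvalues λ₁ ≥ … ≥ λₙ = 0. Apply Theorem 1 with ν = (λ₁,λ₁,λ₃,λ₃,…), whose last entry is 0 when n is odd. It gives u such that the n×n matrix [X, u, 0] is paired. Rescale this matrix, apply Lemma 1(b), and keep the first k columns. We obtain two paths in S(n,k) whose difference is a fixed nonzero multiple of tX. So A is not injective on S(n,k). ■

### B. The Lower Bound

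The next lemma extends the classical fact that a symmetric tensor field on the two-sphere has an umbilic point.

*Lemma 2:* For i = 1,…,N, let Hᵢ(c) be a symmetric matrix of order 2kᵢ+1 ≥ 3 that depends continuously on c = (c₁,…,c_N) ∈ ∏ S^{2kᵢ}. Suppose that Hᵢ(c)cᵢ = 0. Then there is a point c at which, for every i, all eigenvalues of Hᵢ(c) on cᵢ^⊥ have even multiplicity.

*Proof:* Let F_k be the set of k-dimensional subspaces E ⊂ ℂ^{2k+1} on which the bilinear form zᵀz′ vanishes. It is a compact complex manifold of dimension k(k+1)/2. Let 𝓑_k be the holomorphic vector bundle whose fiber at E consists of the symmetric bilinear forms on E. Its rank is also k(k+1)/2.

We first show that 𝓑_k has positive Euler number. This is a classical fact about intersections of two quadrics [10]. Each complex symmetric matrix H defines a holomorphic section by restriction, and these sections span every fiber. By Sard's theorem we can choose H so that its section is transverse to zero and its eigenvalues λⱼ are distinct.

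Such an H is diagonal in a basis that is orthonormal for zᵀz′. Let χ be its characteristic polynomial, and in this basis set

$$E=\Big\{\big(f(\lambda_j)/\sqrt{\chi'(\lambda_j)}\,\big)_j:\ \deg f<k\Big\}.$$

Lagrange interpolation gives ∑ⱼ g(λⱼ)/χ′(λⱼ) = 0 whenever deg g ≤ 2k−1. Hence both zᵀz′ and zᵀHz′ vanish on E, so the section has a zero. Each transverse zero of a holomorphic section counts +1, which proves positivity.

For E ∈ F_k we have E ∩ Ē = 0. So z ↦ Re z maps E isomorphically onto a hyperplane of ℝ^{2k+1}, and the complex structure of E orients this hyperplane. Let c(E) be its positive unit normal, which is continuous in E.

Over ∏ F_{kᵢ}, the bundle ⊕𝓑_{kᵢ} has positive Euler number, namely the product of the individual ones. Consider the continuous section whose i-th component is the restriction to Eᵢ of the form Hᵢ(c(E₁),…,c(E_N)). It must vanish somewhere.

At such a zero, HᵢEᵢ lies in the orthogonal complement of Eᵢ for zᵀz′, which is Eᵢ ⊕ ℂcᵢ. Since cᵢᵀHᵢ = 0, we get HᵢEᵢ ⊂ Eᵢ. As Hᵢ is real, the map z ↦ Re z identifies its action on cᵢ^⊥ with a complex-linear map of Eᵢ. Its eigenspaces therefore have even real dimension. ■

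For n ≥ 2, let Kₙ be the unit sphere of ℝⁿ if n is odd, and the closed unit ball if n is even.

*Lemma 3:* Let Xᵢ(c) ∈ ℝ^{nᵢ×nᵢ} depend continuously on c ∈ ∏ K_{nᵢ}, with Xᵢ(c)cᵢ = 0 whenever ‖cᵢ‖ = 1. Then at some c all the Xᵢ(c) are paired.

*Proof:* Put Hᵢ = XᵢᵀXᵢ. The factors with nᵢ odd already have the form required by Lemma 2.

For a factor with n even, parametrize the two closed hemispheres of Sⁿ by

$$\varphi_\pm(c)=\frac{(2c,\ \pm(1-\|c\|^2))}{1+\|c\|^2},\qquad c\in K_n.$$

The normalized differentials

$$Q_\pm(c)v=\Big(v-\frac{2\langle c,v\rangle c}{1+\|c\|^2},\ \mp\frac{2\langle c,v\rangle}{1+\|c\|^2}\Big)$$

are isometries onto the tangent spaces. When ‖c‖ = 1 they agree on c^⊥, which contains the range of H. So the two fields Q_±HQ_±ᵀ agree on the equator and define a continuous field on Sⁿ. It annihilates the normal vector and has the eigenvalues of H on the tangent space.

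Make this replacement in every even factor, letting the other matrices depend on φ_±(c) through c. Lemma 2 then gives the claim. ■

*Lemma 4:* Let V ⊂ ⊕ℝ^{nᵢ×nᵢ} be a subspace of dimension d = 1+∑(2nᵢ−1), with all nᵢ ≥ 2. Then V contains a nonzero tuple whose blocks are all paired. For a single block of even order n, dimension d = 2n−1 suffices.

*Proof:* By compactness, the subspaces satisfying the conclusion form a closed subset of the Grassmannian. We may therefore take V generic.

The tuples (yᵢcᵢᵀ)ᵢ form a semialgebraic cone of dimension ∑(2nᵢ−1) ≤ d. The generic space V^⊥ has codimension d, so it meets this cone only at zero. Consequently the map

$$V\to\bigoplus_i\mathbb R^{n_i},\qquad X\mapsto(X_ic_i)_i \tag{2}$$

is onto for all unit vectors cᵢ. It remains to construct a continuous map ∏ K_{nᵢ} → V∖{0} satisfying the hypothesis of Lemma 3.

Triangulate each K_{nᵢ} with the unit sphere as a subcomplex, and proceed by induction over the product cells. For a closed cell e, let I be the set of indices whose factor lies in the unit sphere. By (2), the spaces {X ∈ V : Xᵢcᵢ = 0 for i ∈ I} form a vector bundle over e, which is trivial since e is contractible. Its rank is

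$$d-\sum_{i\in I}n_i\ >\ \sum_{i\in I}(n_i-1)+\sum_{i\notin I}n_i\ \ge\ \dim e.$$

Passing to a face can only enlarge I, so the map already defined on ∂e is a nowhere-zero section of this bundle. Since the rank exceeds dim e, it extends over e without zeros.

Now take a single even block and d = 2n−1. The kernels of (2) form an orientable bundle of odd rank n−1 over S^{n−1}. The only obstruction to a nowhere-zero section is the Euler class. In odd rank this class is 2-torsion, so it vanishes in H^{n−1}(S^{n−1};ℤ) = ℤ. The resulting map S^{n−1} → V∖{0} extends to the ball because d > n. ■

### C. The Constructions

For n ≥ 3, let V₁ be the space of dimension 2n−3 consisting of the matrices

$$X=\begin{pmatrix}zM&B\\(RB)^T&0\end{pmatrix},\qquad M=\begin{pmatrix}1&0\\0&2\end{pmatrix},\quad R=\begin{pmatrix}1&-1\\2&2\end{pmatrix},$$

where z ∈ ℝ and B ∈ ℝ^{2×(n−2)}. Note that RRᵀ = diag(2,8).

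*Lemma 5:* A nonzero X ∈ V₁ is not paired. If it has odd rank, then σ₂ ≠ σ₃.

*Proof:* Replacing B by BQ with Q orthogonal preserves the singular values of X. So we may delete zero rows and columns and assume that B has rank(B) columns. If B = 0, the nonzero singular values are 2|z| and |z|. Three cases remain.

*Case 1: z = 0.* The nonzero singular values are those of B together with those of RB, so the rank is even. Pairing can occur in two ways. The two lists could coincide, but ‖RB‖ > ‖B‖. Or BBᵀ and RBBᵀRᵀ could both be positive multiples of I, but RRᵀ is not scalar.

*Case 2: z ≠ 0 and B is invertible of order 2.* Then X has rank 4. Put E = zM, Φ = BBᵀ and Ψ = RΦRᵀ. If X is paired, then H = XXᵀ has at most two distinct eigenvalues, so H²−sH is scalar for some s. Its upper right block is (E³+ΦE+EΨ−sE)RB, and hence

$$\Phi E+E\Psi=sE-E^3.$$

The off-diagonal entries give 2Φ₁₂+Ψ₁₂ = Φ₁₂+2Ψ₁₂ = 0, so Φ and Ψ are diagonal. Then 0 = Ψ₁₂ = 2Φ₁₁−2Φ₂₂. Thus Φ = φI and Ψ = φ·diag(2,8) with φ > 0. The diagonal entries now give 3φ+z² = s = 9φ+4z², which is impossible.

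*Case 3: z ≠ 0 and B is a nonzero column b.* With r = Rb = (b₁−b₂, 2b₁+2b₂), we have

$$X=\begin{pmatrix}z&0&b_1\\0&2z&b_2\\r_1&r_2&0\end{pmatrix},\qquad\det X=-2z\|b\|^2\ne0.$$

The rank is 3, so X is not paired. Suppose σ₂ = σ₃ = σ. Then XᵀX−σ²I = qqᵀ and XXᵀ−σ²I = ppᵀ for real vectors p and q, and

$$(q_1q_2,\,q_1q_3,\,q_2q_3)=(r_1r_2,\,zb_1,\,2zb_2),$$
$$(p_1p_2,\,p_1p_3,\,p_2p_3)=(b_1b_2,\,zr_1,\,2zr_2).$$

At most one of b₁, b₂, r₁, r₂ is zero, and the first triple cannot have exactly one zero entry. So all four numbers are nonzero.

Put ρᵢ = rᵢ/bᵢ. Then q₁² = b₁²ρ₁ρ₂/2 and p₁² = b₁²ρ₁/(2ρ₂), so ρ₁ and ρ₂ have the same sign. The (1,1) entries give q₁²−p₁² = r₁²−b₁², that is,

$$\rho_1-1/\rho_1=(\rho_2-1/\rho_2)/2. \tag{3}$$

Since ‖r‖ > ‖b‖, some |ρᵢ| exceeds 1, and by (3) both do. Hence

$$|\rho_1-\rho_2/2|=|1/\rho_1-1/(2\rho_2)|<1.$$

But ρ₁−ρ₂/2 = −(b₂/b₁+b₁/b₂) has absolute value at least 2. ■

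For odd n, fix a skew-symmetric orthogonal matrix J of order n−1. Let V₂ consist of the matrices whose first row is wᵀ, with w₂ = 0, and whose other rows form the block [2Ju, u, 0], with u ∈ ℝ^{n−1}. Its dimension is 2n−2.

*Lemma 6:* A nonzero X ∈ V₂ is not paired.

*Proof:* We have XᵀX = wwᵀ+‖u‖²diag(4,1,0,…,0), which has rank at most 3. If u = 0, the rank is 1. Otherwise ‖u‖² is an eigenvalue, and the largest eigenvalue is at least 4‖u‖². A paired matrix with two distinct nonzero singular values has rank at least 4. ■

### D. Measurement Numbers

*Proof of Theorem 3 and the corollaries:* If m < (n−1)², then dim ker A ≥ 2n. If m = (n−1)², then dim ker A ≥ 2n−1. In the first case, and in the second when n is even, Lemma 4 gives a paired X ∈ ker A with σ₁(X) = 1. Lemma 1(b) gives two paths with equal measurements and difference 2tX. This proves the lower bounds and Corollary 1 for O(n). The paths for S(n,k) were constructed in the proof of Theorem 5.

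By Lemmas 1(a) and 5, V₁ contains no nonzero secant of O(n). A map with kernel V₁ gives the upper bound.

For Corollary 2, restrict A to block-diagonal matrices. If m < ∑(nᵢ−1)², Lemma 4 gives a nonzero paired tuple in the kernel. Scale it so that every block has σ₁ ≤ 1, and apply Lemma 1(b) to each block. The upper bound follows by measuring the blocks separately. ■

*Proof of Theorem 4:* The upper bounds follow from Lemmas 1(a) and 6 and from Theorem 3. For odd n, paired matrices are singular, so Lemmas 4 and 1(b) give the lower bound.

For n = 2ℓ we must also control the sign of the determinant. We reduce to a family of invertible matrices, in the manner of [2]. Let A be injective on SO(n), and let V = ker A have dimension d.

Take anticommuting Hermitian involutions γ₁,…,γₙ of order 2^ℓ, and set

$$\Gamma(X)=\sum_{a,b}X_{ab}\,\gamma_a\otimes\gamma_b,\qquad\Omega=(\gamma_1\cdots\gamma_n)\otimes(\gamma_1\cdots\gamma_n).$$

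The matrix Ω is a traceless Hermitian involution that commutes with every Γ(X). Its eigenspace W for the eigenvalue (−1)^ℓ has dimension 2^{n−1}. For j = 1,…,ℓ, let Gⱼ(X) be the restriction of Γ(X(XᵀX)^{j−1}) to W.

Write X = PΣQᵀ = ∑σᵢpᵢqᵢᵀ. The matrices Γ(pᵢqᵢᵀ) are commuting Hermitian involutions with product (det P det Q)Ω. On a joint eigenvector in W with signs sᵢ, the matrix Gⱼ(X) acts as ∑ᵢxᵢ^{2j−1}, where

$$x_i=s_i\sigma_i,\qquad\prod_i x_i=(-1)^\ell\det X.$$

Suppose all ℓ of these sums vanish. By Newton's identities the polynomial ∏(t−xᵢ) is even, so the xᵢ are ±y₁,…,±y_ℓ. Then X is paired and det X = ∏yⱼ² ≥ 0. Lemma 1(b) excludes this for X ∈ V∖{0}. Thus the Gⱼ are commuting Hermitian matrices, odd in X, and ∑Gⱼ² is invertible on V∖{0}.

Let h = ⌊(ℓ−1)/2⌋, and take anticommuting Hermitian involutions τ₁,…,τ_{2h+1} of order 2ʰ. If ℓ is odd, adjoin a real variable t and put G_{2h+2} = tI. The matrix

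$$T=\sum_{j\le2h+1}G_j\otimes\tau_j+i\,G_{2h+2}\otimes I$$

satisfies T\*T = ∑Gⱼ²⊗I. It is an odd function of d+2h+2−ℓ real variables, is invertible away from the origin, and has order 2^{n−1+h}. Theorem 2 gives d+2h+2−ℓ ≤ 2n+2h, that is, d ≤ 5n/2−2. ■

### E. Isometry Constants

*Proof of Theorem 6:* (a) The functions

$$f=|\sigma_1-\sigma_2|+|\sigma_3-\sigma_4|,\qquad g=|\sigma_2-\sigma_3|+|\sigma_4-\sigma_5|$$

are 4-Lipschitz. By Lemma 1(a), min(f,g) vanishes on all multiples of secants of O(n).

Matrices in V₁ have rank at most 4, so Lemma 5 shows that min(f,g) is positive on the unit sphere of V₁. Every list of singular values occurring there already occurs for n = 4. By compactness, min(f,g) ≥ 4c on that sphere, for some c ∈ (0,1) independent of n.

Hence the angle between any nonzero secant and V₁ has sine at least c. The orthoprojector onto V₁^⊥, suitably scaled, satisfies (1) with δ₀ = (1−c²)/(1+c²). For V₂ and SO(n), use f alone and reduce to n = 3.

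(b) Put α = 1−δ and β = 1+δ. Let P diag(x)Qᵀ be a singular value decomposition of a nonzero kernel element, with x₁ ≥ x₂ ≥ … and xⱼ = 0 for j > n. The seminorm N(v) = ‖A(P diag(v)Qᵀ)‖ vanishes at x.

By Lemma 1(b), α‖v‖² ≤ N(v)² ≤ β‖v‖² whenever diag(v) is paired and singular. This applies to the vectors ±eᵢ±eⱼ with i ≠ j. So N² ≤ 2β on their convex hull

$$C=\{v:\|v\|_\infty\le1,\ \|v\|_1\le2\}.$$

Write x = x₁e₁+x₂e₂+x₃e₃+u+r, where

$$u=\sum_{j\ge2}x_{2j+1}(e_{2j}+e_{2j+1}),\qquad r=\sum_{j\ge2}(x_{2j}-x_{2j+1})e_{2j}.$$

Then ‖r‖₁ ≤ x₃. Put s = max(x₁, 2x₂), v = s(e₁+e₂)+u and v′ = s(e₁+e₃)+u. Both diag(v) and diag(v′) are paired and singular, and

$$v+v'-2x=2(s-x_1)e_1+(s-2x_2)e_2+(s-2x_3)e_3-2r.$$

The first three coefficients lie in [0,s], one of the first two is zero, and ‖2r‖₁ ≤ 2x₃ ≤ s. So this vector lies in sC, as does v−v′. Since N(x) = 0, the parallelogram law gives

$$8\alpha s^2\le2N(v)^2+2N(v')^2=N(v+v')^2+N(v-v')^2\le4\beta s^2.$$

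Thus β ≥ 2α, which means δ ≥ 1/3.

Finally, a secant X of SO(n) is paired, so ‖Xeₙ‖² ≤ σ₁² ≤ ‖X‖²/2. Deleting the last column and multiplying by √(4/3) therefore gives (1) with δ = 1/3. ■
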